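# A Short Proof of the Kernel Theorem for Binary Morphological Associative Memories

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

A useful associative memory should recognize a pattern even when some of its parts are missing and spurious ones have been added. Morphological associative memories achieve this by the kernel method, which first reduces the input to a sparse kernel vector and then expands that vector into the desired output. For binary patterns, Sussner proved that pairwise disjoint subpatterns form a kernel if each is contained in its own key and in no other. He also showed that recall is then perfect for every binary input that contains the correct kernel vector and no other.

We give a short, self-contained proof of both results for two or more stored associations. It rests on one observation: the weight matrices display the stored patterns, up to a sign and an added constant. For a single association, we show that each result holds apart from one degenerate exception.

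**Keywords.** *Associative memories, morphological neural networks, kernel method, perfect recall.*

## 2 Introduction

Morphological associative memories were developed by Ritter, Sussner, and Diaz de Leon [3]. They resemble Kohonen's correlation memory [2], with sums of products replaced by maxima or minima of sums, as in minimax algebra [1]. One type of auto-associative morphological memory tolerates the loss of pixels, and the dual type tolerates added pixels. To cope with both kinds of noise together, the authors of [3] placed two memories in series and linked them by intermediate patterns called kernel vectors.

The main theorem of Sussner's paper [6], its Theorem 5, gives an easily tested condition under which binary vectors can serve this purpose. Its Theorem 6 draws the consequence for corrupted inputs. The proof starts from a criterion for the recall of real-valued patterns and specializes it in two steps to a system of inequalities. It takes a second criterion from [3], and it verifies each criterion in a separate theorem. Six auxiliary results enter in this way.

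Later work placed the method in a wider theory. Sussner described binary auto-associative memories by their fixed points, which correspond to lattice polynomials in the stored patterns, and interpreted recall in terms of set inclusion [7, 8, 9]. Ritter, Urcid, and Iancu studied kernels for gray-scale patterns [4]. The fixed point theory offers another route to the first stage of the kernel method. That route requires the general description of the fixed points to be proved first, and the second stage still needs its own argument.

In this paper we compute the weights instead. When the kernel vectors are disjoint, a two-line calculation shows that the second memory contains the output patterns as columns. By transposition, the same calculation shows that the first memory contains the complements of the kernel vectors as rows. Both stages of recall can then be read off, with no recall criterion and no fixed point theory. Lemma 1 and Theorem 1 contain the whole argument, and Sussner's results follow as Theorems 2 and 3. No proof below relies on a cited result.

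## 3 Notation for Morphological Computations

Vectors and matrices are compared entry by entry, and $\vee$ and $\wedge$ denote maximum and minimum. We write $\mathbf 0$ and $\mathbf 1$ for the constant vectors and use a prime for transposition. A vector or matrix is *binary* if its entries lie in $\{0,1\}$. Binary vectors $\mathbf a$ and $\mathbf b$ are *disjoint* if $\mathbf a\wedge\mathbf b=\mathbf 0$.

The *max product* and the *min product* of a real matrix $A$ with a vector $\mathbf x$ are given by

$$(A\,\boxed{\vee}\,\mathbf x)_i=\bigvee_j\,(a_{ij}+x_j),\qquad (A\,\boxed{\wedge}\,\mathbf x)_i=\bigwedge_j\,(a_{ij}+x_j). \tag{1}$$

Both are increasing in $\mathbf x$. A product with a matrix is formed column by column.

## 4 Morphological Memories with Disjoint Keys

Let $Z=(\mathbf z^1,\dots,\mathbf z^k)$ be an $n\times k$ matrix and $Y=(\mathbf y^1,\dots,\mathbf y^k)$ an $m\times k$ matrix. The memories $W_{ZY}$ and $M_{ZZ}$ of [3] have the respective entries

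$$w_{ij}=\bigwedge_{\xi=1}^k\,(y_i^\xi-z_j^\xi),\qquad m_{ij}=\bigvee_{\xi=1}^k\,(z_i^\xi-z_j^\xi). \tag{2}$$

In particular, $M_{ZZ}=-(W_{ZZ})'$.

**Lemma 1** *Let $Y$ and $Z$ be binary, and let the columns of $Z$ be pairwise disjoint. If $z_j^\eta=1$, then column $j$ of $W_{ZY}$ is $\mathbf y^\eta-\mathbf 1$, and row $j$ of $M_{ZZ}$ is $(\mathbf 1-\mathbf z^\eta)'$.*

**Proof.** In the minimum defining $w_{ij}$, the term with $\xi=\eta$ is $y_i^\eta-1\le 0$, while by disjointness every other term is $y_i^\xi\ge 0$. Hence $w_{ij}=y_i^\eta-1$. Taking $Y=Z$ and using $M_{ZZ}=-(W_{ZZ})'$ gives the second claim.

Q.E.D.

In other words, on the columns covered by the lemma, $W_{ZY}$ is the ordinary correlation memory $YZ'$ with $1$ subtracted from each entry.

## 5 Sufficient Conditions for Binary Kernels

Let $X=(\mathbf x^1,\dots,\mathbf x^k)$ be an $n\times k$ matrix of keys. We use the definition of [3, 6].

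**Definition** *The matrix $Z$ is a* kernel *for $(X,Y)$ if $M_{ZZ}\,\boxed{\wedge}\,X=Z$ and $W_{ZY}\,\boxed{\vee}\,Z=Y$.*

Lemma 1 lets us evaluate both products. The first memory keeps exactly those kernel vectors that its input contains, and the second translates each kernel vector into its output pattern.

**Theorem 1** *Let $k\ge2$, let $Y$ and $Z$ be binary, and let the columns of $Z$ be nonzero and pairwise disjoint. Then*

$$W_{ZY}\,\boxed{\vee}\,\mathbf z^\gamma=\mathbf y^\gamma\quad\text{for every }\gamma, \tag{3}$$

$$M_{ZZ}\,\boxed{\wedge}\,\mathbf x=\bigvee_{\xi\,:\;\mathbf z^\xi\le\mathbf x}\mathbf z^\xi\quad\text{for every binary }\mathbf x\ne\mathbf 1, \tag{4}$$

*where an empty maximum means $\mathbf 0$.*

**Proof.** By (2), we have $w_{ij}+z_j^\gamma\le y_i^\gamma$ for all $j$. By Lemma 1, equality holds whenever $z_j^\gamma=1$, and such a $j$ exists. This proves (3).

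For (4), fix $i$ and put $u_i=(M_{ZZ}\,\boxed{\wedge}\,\mathbf x)_i$.

- Suppose that $z_i^\eta=1$ for some $\eta$, which is then unique. Lemma 1 gives $u_i=1+\bigwedge_j(x_j-z_j^\eta)$. If $\mathbf z^\eta\le\mathbf x$, the minimum is $0$, attained at $j=i$. Otherwise it is $-1$. Thus $u_i$ is $1$ if $\mathbf z^\eta\le\mathbf x$ and $0$ if not, as (4) asserts.

- Suppose that $z_i^\xi=0$ for all $\xi$. For every $j$, at most one of the $k\ge2$ bits $z_j^\xi$ is $1$, so $m_{ij}=\bigvee_\xi(-z_j^\xi)=0$. Thus $u_i=\bigwedge_j x_j=0$, again as (4) asserts.

Q.E.D.

The kernel theorem is a special case.

**Theorem 2 (Theorem 5 of [6])** *Let $k\ge2$, and let $X$, $Y$, $Z$ be binary with $Z\le X$. If*

$$\mathbf z^\gamma\wedge\mathbf z^\xi=\mathbf 0\quad\text{and}\quad\mathbf z^\xi\not\le\mathbf x^\gamma\qquad\text{whenever }\xi\ne\gamma, \tag{5}$$

*then $Z$ is a kernel for $(X,Y)$.*

**Proof.** Since $k\ge2$, the second condition in (5) gives $\mathbf z^\xi\ne\mathbf 0$ and $\mathbf x^\gamma\ne\mathbf 1$ for all $\xi$ and $\gamma$. The only column of $Z$ below $\mathbf x^\gamma$ is $\mathbf z^\gamma$, so (4) and (3) are the two equations of the definition.

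Q.E.D.

Some ingredients of Theorem 1 have earlier sources. The inequality $w_{ij}+z_j^\gamma\le y_i^\gamma$ is standard [1, 3], and Sussner also obtains equality at a pixel of $\mathbf z^\gamma$ [6, Theorem 4]. The view of a row of $M_{ZZ}$ as an inclusion test is due to Sussner [9]. Formula (4) can be deduced from his fixed point theory, and its right-hand side is the binary case of the projection memory of Santos and Valle [5]. Our contribution is the derivation of both stages from the single calculation in Lemma 1.

## 6 Perfect Recall of Corrupted Binary Patterns

Formula (4) does not require its input to be a stored key, so noise needs no further analysis.

**Theorem 3 (Theorem 6 of [6])** *Let $k\ge2$, and let $X$, $Y$, $Z$ be binary and satisfy (5). If a binary vector $\tilde{\mathbf x}$ satisfies*

$$\tilde{\mathbf x}\ge\mathbf z^\gamma\quad\text{and}\quad\tilde{\mathbf x}\not\ge\mathbf z^\xi\ \text{ for all }\xi\ne\gamma, \tag{6}$$

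*then $W_{ZY}\,\boxed{\vee}\,(M_{ZZ}\,\boxed{\wedge}\,\tilde{\mathbf x})=\mathbf y^\gamma$.*

**Proof.** The columns of $Z$ are nonzero by (5), and $\tilde{\mathbf x}\ne\mathbf 1$ by (6). Hence (4) sends $\tilde{\mathbf x}$ to $\mathbf z^\gamma$, and (3) sends $\mathbf z^\gamma$ to $\mathbf y^\gamma$.

Q.E.D.

As an example, take $\mathbf z^1=(1,1,0,0,0)'$ and $\mathbf z^2=(0,0,1,1,0)'$, with outputs $\mathbf y^1=(1,0,1)'$ and $\mathbf y^2=(0,1,1)'$. The stored patterns are visible in the first four rows of $M_{ZZ}$ and the first four columns of $W_{ZY}$:

$$M_{ZZ}=\begin{pmatrix}0&0&1&1&1\\0&0&1&1&1\\1&1&0&0&1\\1&1&0&0&1\\0&0&0&0&0\end{pmatrix},\qquad W_{ZY}=\begin{pmatrix}0&0&-1&-1&0\\-1&-1&0&0&0\\0&0&0&0&1\end{pmatrix}.$$

The keys $\mathbf x^1=(1,1,1,0,1)'$ and $\mathbf x^2=(0,1,1,1,1)'$ satisfy (5). The input $(1,1,0,1,0)'$ arises from $\mathbf x^1$ by deleting two pixels and adding one. It is sent to $\mathbf z^1$ and then to $\mathbf y^1$.

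The statements in [6] leave two points implicit, namely that the input is binary and that $k\ge2$. The first is part of the setting there and cannot be dropped. If $X$, $Y$, and $Z$ are the $2\times2$ identity matrix, the input $(1,\tfrac12)'$ satisfies (6) with $\gamma=1$, but it passes through both memories unchanged.

As for the second point, suppose that $k=1$ and omit the superscripts. Equations (1) and (2) give $W_{ZY}\,\boxed{\vee}\,\mathbf z=\mathbf y$ and

$$M_{ZZ}\,\boxed{\wedge}\,\mathbf x=\mathbf z+c\mathbf 1,\qquad W_{ZY}\,\boxed{\vee}\,(\mathbf z+c\mathbf 1)=\mathbf y+c\mathbf 1,\qquad\text{where } c=\bigwedge_j(x_j-z_j).$$

For binary $\mathbf x\ge\mathbf z$ we have $c=0$, unless $\mathbf z=\mathbf 0$ and $\mathbf x=\mathbf 1$, in which case $c=1$. Thus Theorems 2 and 3 hold for $k=1$ as well, except when the kernel vector is $\mathbf 0$ and the key or input, respectively, is $\mathbf 1$. In that case their conclusions are false. We have therefore proved both statements of [6] in every binary case in which they are true.

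Sussner also argues informally that recall should fail when (6) is violated. With (4) available, his outline becomes a proof, provided that no output pattern contains another.

**Theorem 4** *Under the hypotheses of Theorem 1, suppose that $\mathbf y^\xi\not\le\mathbf y^\eta$ whenever $\xi\ne\eta$. If $\tilde{\mathbf x}$ is binary and $W_{ZY}\,\boxed{\vee}\,(M_{ZZ}\,\boxed{\wedge}\,\tilde{\mathbf x})=\mathbf y^\gamma$, then (6) holds.*

**Proof.** Let $\xi\ne\gamma$. By Theorem 1, the two memories in series send $\mathbf z^\xi$ to $\mathbf y^\xi$. Both products are increasing, so $\tilde{\mathbf x}\ge\mathbf z^\xi$ would give $\mathbf y^\gamma\ge\mathbf y^\xi$, which is excluded. This proves the second part of (6) and shows that $\tilde{\mathbf x}\ne\mathbf 1$.

If $\tilde{\mathbf x}\not\ge\mathbf z^\gamma$ as well, then (4) gives $M_{ZZ}\,\boxed{\wedge}\,\tilde{\mathbf x}=\mathbf 0\le\mathbf z^\xi$ for any $\xi\ne\gamma$. By (3), this implies $\mathbf y^\gamma\le\mathbf y^\xi$, which is also excluded.

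Q.E.D.

## 7 Concluding Remarks

For binary patterns with disjoint kernel vectors, the success of the kernel method can be seen directly in the weights. A pixel of a kernel vector contributes one row to $M_{ZZ}$, which tests whether the input contains that vector. It also contributes one column to $W_{ZY}$, which supplies the associated output. This fact replaces the general recall criteria behind the original proof. For two or more mutually incomparable outputs, it also shows that Sussner's condition on binary inputs is necessary. Overlapping and gray-scale kernels lie outside the scope of Lemma 1, and we refer to [4, 8] for further developments of the method.
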